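\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Bold play and the priors generated by min--max tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing against a benchmark chosen among players with i.i.d.\ uniform marks yields an exchangeable sequence whose prior is the law of the benchmark. We determine the priors that arise when the choice is made by taking minima and maxima. Their weak limits are exactly the distribution functions \(x\mapsto L_{\lambda(x)}(x)\) with nondecreasing \(\lambda(\cdot)\), where \(L_\lambda(x)\) is the success probability of bold play with fortune \(\lambda\) and winning chance \(x\). Knock-out tournaments, which every player enters only once, already have all these limits. With \(k\) players their worst-case error in the Wasserstein distance is \(k^{-1/(1+\alpha)}\) up to logarithmic factors, \(\alpha=\log2/\log(\sqrt5-1)\), against \(k^{-1/2}\) when repeated entries are allowed. For repeated entries and an unrestricted finite number of players we also characterise the polynomials that arise exactly, by integrality, transversality to the curves \(L_\lambda\), and a growth condition at each endpoint. Equivalently, these results describe the reliability polynomials of coherent systems with i.i.d.\ components, and all their limits.
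\end{abstract}

\section{Introduction}\label{sec:intro}

Let \(X\) be a random point of \([0,1]\) with distribution function \(F\), and let independent uniform marks be compared with \(X\), a smaller mark counting as a win. The outcomes are exchangeable with prior \(F\), and after \(A\) wins and \(B\) losses the next trial is won with probability
\[
\pi(A,B)=\frac{\mathbb{E}[X^{A+1}(1-X)^B]}{\mathbb{E}[X^A(1-X)^B]}.
\]
Bayes took for \(X\) one more uniform mark. In the model of Gnedin \cite{Gnedin2026}, \(X\) is the mark of a benchmark chosen by rank among \(k\) past players. If the rank may have any law, one obtains all polynomial densities without zeros in \((0,1)\), and every prior is a limit of these (\cite{Gnedin2026}, Section~4). The procedures behind the leading examples of that paper are more special: they are tournaments, built from the operations \(\min\) and \(\max\). We ask which priors a tournament can produce.

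In reliability theory, where \(F\) is the reliability polynomial of a coherent system, the question has a long history. Moore and Shannon \cite{MooreShannon1956} found for relay networks the necessary condition
\begin{equation}\label{eq:MS}
x(1-x)F'(x)\ge F(x)\bigl(1-F(x)\bigr).
\end{equation}
Birnbaum, Esary and Marshall \cite{BEM1966} identified the limit laws of systems of exponential components with arbitrary rates as the laws with increasing failure rate average. For identically distributed components, the Kruskal--Katona theorem lists the possible \(F\) for each fixed \(k\), see \cite{DAndrea2015}, and Ellis, Keller and Lifshitz \cite{EKL2019} deduced from it the sharp form of \eqref{eq:MS}. Ahlberg and Steif \cite{AhlbergSteif2017} showed that after centring and scaling every law becomes a limit. Particular min--max trees were studied in \cite{Pearl1980,AliKhan2005,MartinStasinski2020}. To our knowledge, neither the set of limits without rescaling, nor the set of polynomials that occur when \(k\) is unrestricted, has been described intrinsically.

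Both descriptions involve the game of red and black. Let \(L_\lambda(x)\) be the probability that a bold gambler with fortune \(\lambda\in[0,1]\) reaches fortune \(1\), if each bet is won with probability \(x\) \cite{DubinsSavage1965}. For any \(F\) define the \emph{index} \(\lambda_F(x)\) by
\begin{equation}\label{eq:index}
F(x)=L_{\lambda_F(x)}(x),\qquad 0<x<1.
\end{equation}
We prove that \(F\) is a weak limit of tournament priors if and only if its index is nondecreasing (Theorem~\ref{thm:limit}). The necessity is a form of the result of \cite{EKL2019}. What we add is that there is no other constraint, and that all limits are reached by knock-out tournaments, in which no player appears twice. Thus the lifetime law of any coherent system with i.i.d.\ uniform components can be approximated by those of series--parallel systems of the same components.

The price of the knock-out format can be computed. With \(k\) players the worst-case error in the Wasserstein distance is \(k^{-1/(1+\alpha)}\), up to logarithmic factors (Theorem~\ref{thm:rate}), where
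\begin{equation}\label{eq:alpha}
\alpha:=\frac{\log2}{\log(\sqrt5-1)}=3.27\ldots
\end{equation}
The exponent \(\alpha\) was found by Valiant \cite{Valiant1984} and Boppana \cite{Boppana1989} for the approximation of a single point mass. Our lower bound starts from an entropy inequality of Boppana, and shows that steep parts of the distribution function at different locations cannot share their players to any significant extent.

The third result (Theorem~\ref{thm:exact}) concerns finite tournaments with repeated entries. Apart from the polynomials \(L_\lambda\) with dyadic \(\lambda\), their priors are the integer polynomial distribution functions that cross the curves \(L_\lambda\) only transversally from below and satisfy an arithmetic growth condition at both endpoints. The construction rests on the ballot theorem. The growth condition is necessary; we do not know whether it follows from the other two.

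Three instances illustrate the results. No knock-out has the law \(\mathrm{Beta}(2,2)\) of the median of three players, yet knock-outs approximate it arbitrarily well. A Beta law with a non-integer parameter cannot be approximated by tournaments of any size. The equal mixture of the second and the fourth of five order statistics is produced by no tournament of five players, but is produced by one of six.

Sections~\ref{sec:model} and~\ref{sec:ladders} set up the tournaments and compare them with bold play. The limit priors are found in Section~\ref{sec:limit}, the rates in Section~\ref{sec:rate}, and the priors of finite groups in Section~\ref{sec:exact}. The letters \(c,C\) denote positive constants, absolute unless stated otherwise.

\section{Monotone choice operators}\label{sec:model}

Let the players \(i\in[k]\) have i.i.d.\ \(\mathrm{U}[0,1]\) marks \(U_i\). A family \(\mathcal A\) of subsets of \([k]\) is increasing if it contains all supersets of its members. If \(\varnothing\notin\mathcal A\) and \([k]\in\mathcal A\), it defines the benchmark
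\[
X:=\min_{S\in\mathcal A}\,\max_{i\in S}U_i,\qquad\text{so that}\qquad X\le x\iff S_x:=\{i:U_i\le x\}\in\mathcal A .
\]
Every expression built from the marks by \(\min\) and \(\max\) has this form, and the chosen player depends on the ranking only. We call the distribution function \(F\) of \(X\) a \emph{monotone prior}. Adding idle players does not change \(F\). The order reversal \(F^*(x):=1-F(1-x)\) is the monotone prior of the family \(\{S:[k]\setminus S\notin\mathcal A\}\).

A \emph{knock-out} is a binary tree with distinct players at the leaves and an operation \(\min\) or \(\max\) at each internal node. The values of the two children of a node are independent, so their distribution functions multiply at a \(\max\) node, and their survival functions multiply at a \(\min\) node.

For a polynomial \(G\) and \(n\ge\deg G\) define the coefficients \(G_{n,j}\) by
\begin{equation}\label{eq:coef}
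G(x)=\sum_{j=0}^nG_{n,j}\,x^j(1-x)^{n-j},\qquad\text{that is}\qquad\sum_jG_{n,j}z^j=(1+z)^n\,G\Bigl(\frac z{1+z}\Bigr).
\end{equation}
They are integers if \(G\in\mathbb Z[x]\). For a monotone prior, \(F_{k,j}\) is the number of \(j\)-sets in \(\mathcal A\), and \(F_{k,j}/\binom kj\) is the probability that the benchmark has rank at most \(j\).

We order the subsets of \([n]\) by increasing values of
\[
\xi(S):=\sum_{i\in[n]\setminus S}2^{-i}.
\]
This is the lexicographic order: \(S\) precedes \(T\) if the least element of \(S\triangle T\) lies in \(S\). The \emph{shadow} of a family of \(j\)-sets will mean the family of all \((j+1)\)-sets containing one of them.
\begin{quote}
\textbf{The Kruskal--Katona theorem} \cite{Kruskal1963,Katona1968}\textbf{:} among the families of \(j\)-subsets of \([n]\) with a given number of members, the initial segment has the smallest shadow, and this shadow is again an initial segment.
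\end{quote}
Two consequences will be used. First, an increasing family stays increasing if each of its levels is replaced by the initial segment of the same size; we call the result \emph{compressed}. Second, a polynomial \(F\) with \(F(0)=0\), \(F(1)=1\) and \(\deg F\le n\) is a monotone prior with \(n\) players if and only if, for all \(0\le j<n\),
\begin{equation}\label{eq:K}
\text{some family of \(F_{n,j}\) \(j\)-subsets of \([n]\) has a shadow of size at most \(F_{n,j+1}\).}
\end{equation}

\begin{example}\label{ex:six}
The number of players needed may exceed the degree. With six players, let \(\mathcal A\) be generated by the pairs \(\{1,i\}\) and the set \(\{2,\dots,6\}\). Then \(F(x)=x(1-(1-x)^5)+(1-x)x^5\) has degree five, and \((F_{5,j})_j=(0,0,5,5,5,1)\), which is the rank law \((0,\frac12,0,\frac12,0)\). Condition \eqref{eq:K} fails for \(n=5\), \(j=2\). Indeed, five edges on five vertices have \(15\) incidences with triples, so a shadow of size five would consist of triangles of the graph, and the graph would be complete.
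\end{example}

\section{Ladders and bold play}\label{sec:ladders}

For \(0<x<1\) let \(\xi_x\) be the random number with independent binary digits, equal to \(0\) with probability \(x\), and put \(L_\lambda(x):=\mathbb P[\xi_x<\lambda]\). The map \(\lambda\mapsto L_\lambda(x)\) is an increasing homeomorphism of \([0,1]\), so the index \eqref{eq:index} is well defined. Conditioning on the first digit gives the equations of bold play,
\begin{equation}\label{eq:bold}
L_\lambda(x)=xL_{2\lambda}(x)\quad(\lambda\le\tfrac12),\qquad L_\lambda(x)=x+(1-x)L_{2\lambda-1}(x)\quad(\lambda\ge\tfrac12).
\end{equation}
The function \(L_\lambda(x)\) is nondecreasing in \(x\), and \(L_\lambda(\frac12)=\lambda\), \(L_\lambda^*=L_{1-\lambda}\).

For any binary expansion \(\lambda=0.b_1b_2\ldots\), the position of the first digit where \(\xi_x\) differs from \(\lambda\) gives
\begin{equation}\label{eq:series}
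L_\lambda(x)=\sum_{i\ge1}b_i\,x^{i-o_i}(1-x)^{o_i},\qquad o_i:=b_1+\dots+b_{i-1}.
\end{equation}
With \(\rho=\max(x,1-x)\), the \(i\)th term is at most \(\rho^i\) and its derivative is at most \(i\rho^{i-1}\) in absolute value. The series converges locally uniformly in the complex domain \(|x|<1\), \(|1-x|<1\), so \(L_\lambda\) is analytic on \((0,1)\). If \(\lambda,\lambda'\) lie in the same closed dyadic interval of length \(2^{-D}\), then
\begin{equation}\label{eq:round}
|L_\lambda(x)-L_{\lambda'}(x)|\le\rho^D.
\end{equation}

For \(\lambda=0.b_1\ldots b_D1\), equations \eqref{eq:bold} show that \(L_\lambda\) is the prior of the knock-out
\[
U_1\circ_1\bigl(U_2\circ_2\cdots(U_D\circ_DU_{D+1})\bigr),
\]
where \(\circ_i\) is \(\max\) if \(b_i=0\) and \(\min\) if \(b_i=1\). We call it a \emph{ladder}. Whenever \(2^n\lambda\) is an integer, \((L_\lambda)_{n,j}\) counts the \(j\)-sets in the increasing family \(\{S\subset[n]:\xi(S)<\lambda\}\).

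\begin{definition}
The class \(\mathcal C\) consists of the distribution functions of laws on \([0,1]\) whose index is nondecreasing on \((0,1)\).
\end{definition}

Equivalently, no difference \(F-L_\lambda\) is positive at one point of \((0,1)\) and negative at a later one. Every nondecreasing right-continuous function from \((0,1)\) to \([0,1]\) is the index of exactly one element of \(\mathcal C\).

\begin{lemma}\label{lem:sign}
Let \(F\) be a monotone prior with \(k\le n\) players, let \(2^n\lambda\) be an integer, and put \(e_j:=(F-L_\lambda)_{n,j}\). If \(e_j>0\), then \(e_{j'}\ge0\) for all \(j'>j\).
\end{lemma}

\begin{proof}
Represent \(F\) by a compressed family \(\mathcal A\) on \([n]\). If \(e_j>0\), then \(\mathcal A\) contains a \(j\)-set \(S\) with \(\xi(S)\ge\lambda\). Let \(|T|>j\) and \(\xi(T)<\lambda\), and let \(T'\) consist of the \(j\) smallest elements of \(T\). The least element \(i\) of \(S\triangle T\) lies in \(T\). If \(S\) has \(j\) elements below \(i\), then \(T'=S\); otherwise \(i\in T'\), and \(T'\) precedes \(S\). In both cases \(T'\in\mathcal A\), hence \(T\in\mathcal A\).
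\end{proof}

The first assertion of the next proposition, and the second with a weak inequality, are contained in \cite{EKL2019}. Strictness will be needed in Section~\ref{sec:exact}.

\begin{proposition}\label{prop:cross}
Every monotone prior \(F\) belongs to \(\mathcal C\). If \(F\) is not the prior of a ladder, then
\begin{equation}\label{eq:transversal}
F'(x)>L_\lambda'(x)\quad\text{whenever}\quad x,\lambda\in(0,1)\ \text{ and }\ F(x)=L_\lambda(x).
\end{equation}
\end{proposition}

\begin{proof}
In the setting of Lemma~\ref{lem:sign} there is a half-integer \(j_0\in[-\frac12,n+\frac12]\) such that \((j-j_0)e_j\ge\frac12|e_j|\) for all \(j\). Hence \(\sum_je_jz^{j-j_0}\) is nondecreasing in \(z>0\), and \(F-L_\lambda\) cannot pass from positive to negative values. As dyadic \(\lambda\) are dense, \(F\in\mathcal C\).

Suppose that \(F(x_0)=L_\lambda(x_0)\) and \(F'(x_0)\le L'_\lambda(x_0)\). Let \(\lambda_n\) be \(\lambda\) truncated to \(n\ge k\) digits, \(G_n:=F-L_{\lambda_n}\), and \(\rho=\max(x_0,1-x_0)\). By \eqref{eq:series}, \(|G_n(x_0)|\) and the positive part of \(G_n'(x_0)\) are \(O(n\rho^n)\). With \(e_j\) and \(j_0\) now belonging to \(G_n\),
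\[
\tfrac12\sum_j|e_j|\,x_0^j(1-x_0)^{n-j}\le\sum_j(j-j_0)e_j\,x_0^j(1-x_0)^{n-j}=x_0(1-x_0)G_n'(x_0)+(nx_0-j_0)G_n(x_0),
\]
so the left-hand side is \(O(n\rho^n)\). It follows that \(G_n(x)\to0\) whenever both \(x/x_0\) and \((1-x)/(1-x_0)\) are less than \(1/\rho\). Thus \(F=L_\lambda\) near \(x_0\), and on \((0,1)\) by analyticity. Finally, \(\lambda=F(\frac12)\) is dyadic because \(F\in\mathbb Z[x]\).
\end{proof}

\section{Limit priors}\label{sec:limit}

We use the Wasserstein distance \(\|F-G\|:=\int_0^1|F-G|\,{\rm d}x\). It metrises weak convergence of priors, which is the same as convergence in law of the sequences of outcomes.

\subsection{Switching between ladders}

We first allow leaves with constant marks. Degenerate components play a similar role in \cite{BEM1966}; the point here is that one ladder can be exchanged for any higher one without using a player twice.

\begin{lemma}\label{lem:switch}
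Let \(\lambda(\cdot)\) be a nondecreasing right-continuous step function on \((0,1)\) with \(N\) distinct values, all odd multiples of \(2^{-D-1}\) in \((0,1)\). Then \(L_{\lambda(x)}(x)\) is the distribution function of the root of a min--max tree with at most \(N(D+1)\) leaves carrying independent uniform marks, and \(2(N-1)\) leaves carrying constants, which are jump points of \(\lambda(\cdot)\).
\end{lemma}

\begin{proof}
We use induction on \(D\). For \(D=0\) the only value is \(\frac12\), and one player suffices. Let \(D\ge1\) and let \(U\) be a new mark. If all values are below \(\frac12\), take \(\max(U,X')\), where \(X'\) is the root for \(2\lambda(\cdot)\). If all are above \(\frac12\), take \(\min(U,X'')\), where \(X''\) is the root for \(2\lambda(\cdot)-1\). Both choices are correct by \eqref{eq:bold}.

Otherwise \(\lambda(\cdot)\) jumps over \(\frac12\) at some \(t\). Build \(X'\) for \(2\lambda(\cdot)\) on \((0,t)\) and, with other players, \(X''\) for \(2\lambda(\cdot)-1\) on \([t,1)\), extending both functions to \((0,1)\) without new jumps. Put
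\[
X:=\min\Bigl(\max\bigl(U,\min(X',t)\bigr),\ \max(X'',t)\Bigr).
\]
For \(x<t\) the event \(X\le x\) means that \(U\le x\) and \(X'\le x\). For \(x\ge t\) it means that \(U\le x\) or \(X''\le x\). So \eqref{eq:bold} applies again. The \(N\) values have been divided between the two subtrees, and one player and two constants have been added, which gives the counts.
\end{proof}

\subsection{Iterating the Topp--Leone tournament}

Constants are simulated by Valiant's amplification \cite{Valiant1984}. Its building block is, up to order reversal, the four-player tournament \(\max(\min(U_1,U_2),\min(U_3,U_4))\) of \cite{Gnedin2026}, with the Topp--Leone prior
\[
g(x)=\bigl(1-(1-x)^2\bigr)^2 .
\]
We need a bound that is uniform in the location of the constant.

\begin{lemma}\label{lem:amplify}
For \(0<\varepsilon\le\frac14\) and \(t\in[2\varepsilon,1-2\varepsilon]\) there is a knock-out with at most \(C\varepsilon^{-\alpha}\log^3(1/\varepsilon)\) players such that \(\mathbb P[|X-t|>\varepsilon]\le2\varepsilon^2\).
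\end{lemma}

\begin{proof}
The fixed points of the increasing map \(g\) in \([0,1]\) are \(0\), \(1\) and \(\varphi=(3-\sqrt5)/2\), and \(g'(\varphi)=(\sqrt5-1)^2=4^{1/\alpha}\). Put \(\tau=\min(t,1-t)\), \(\delta=\varepsilon/\tau\in[\varepsilon,\frac12]\), and \(\ell(x)=\log(x/(1-x))\), so that \(\ell(t+\varepsilon)-\ell(t-\varepsilon)\ge\delta\). By \eqref{eq:MS} for ladders and a passage to the limit, \(\ell(L_\lambda(x))-\ell(x)\) is nondecreasing for each \(\lambda\in(0,1)\). Choosing \(\lambda\) with \(\ell(L_\lambda(t-\varepsilon))=\ell(\varphi)-\delta/2\) we get
\[
L_\lambda(t-\varepsilon)\le\varphi-c\delta,\qquad L_\lambda(t+\varepsilon)\ge\varphi+c\delta .
\]
By \eqref{eq:round} the same holds, with a smaller \(c\), for a ladder of at most \(C\tau^{-1}\log(1/\varepsilon)\) players.

Applying \(g\) to a prior costs four independent copies of the knock-out. Since \(g\) is smoothly conjugate to its linear part near \(\varphi\), after \(\log(1/\delta)/\log g'(\varphi)+O(1)\) iterations the two displayed values are below \(\frac18\) and above \(\frac78\), respectively. As \(g(x)\le4x^2\) and \(1-g(1-x)\le4x^2\), another \(\log_2\log(1/\varepsilon)+O(1)\) iterations bring them within \(\varepsilon^2\) of \(0\) and \(1\). The number of players is at most \(C\tau^{-1}\delta^{-\alpha}\log^3(1/\varepsilon)\), and \(\tau^{-1}\delta^{-\alpha}=\tau^{\alpha-1}\varepsilon^{-\alpha}\le\varepsilon^{-\alpha}\).
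\end{proof}

\subsection{The class of limits}

\begin{theorem}[Limit priors]\label{thm:limit}
For the distribution function \(F\) of a law on \([0,1]\) the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \(F\) is a weak limit of knock-out priors;
\item \(F\) is a weak limit of monotone priors;
\item \(F\in\mathcal C\).
\end{enumerate}
Moreover, for \(F\in\mathcal C\) and every integer \(N\ge4\) there is a knock-out prior \(G\) with at most \(CN^{1+\alpha}\log^3N\) players such that \(\|F-G\|\le9/N\).
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). If \(F\notin\mathcal C\), then \(F(x)>L_\lambda(x)\) and \(F(x')<L_\lambda(x')\) for some \(\lambda\) and \(x<x'\). By right-continuity we may take \(x,x'\) to be continuity points of \(F\). The two inequalities then hold eventually along any sequence converging weakly to \(F\). So (ii) implies (iii), by Proposition~\ref{prop:cross}.

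It remains to prove the last assertion. Put \(\varepsilon=1/N\) and \(D=\lceil N\log N\rceil\), and partition \([0,1]\) into dyadic intervals of length \(2^{-D}\). On \([i\varepsilon,(i+1)\varepsilon)\), \(1\le i\le N-2\), let \(\lambda(x)\) be the midpoint of the interval containing \(\lambda_F(i\varepsilon)\), and extend this function to \((0,1)\) without new jumps. It is nondecreasing, with jumps in \([2\varepsilon,1-2\varepsilon]\). Put \(\widetilde F(x)=L_{\lambda(x)}(x)\). For \(x\in[i\varepsilon,(i+1)\varepsilon)\) we have \(F(i\varepsilon)\le L_{\lambda_F(i\varepsilon)}(x)\le F(x)\), so \eqref{eq:round} gives
\[
F(i\varepsilon)-\varepsilon\le\widetilde F(x)\le F(x)+\varepsilon .
\]
Summing over \(i\) and adding the two end intervals, we find \(\|F-\widetilde F\|\le4\varepsilon\).

Realise \(\widetilde F\) by Lemma~\ref{lem:switch}, and replace each of the fewer than \(2N\) constants by a knock-out from Lemma~\ref{lem:amplify} with players of its own. The result is a knock-out of the stated size. The root of a min--max tree moves by no more than the largest displacement of a leaf. Its expected displacement is therefore at most \(\varepsilon+2N\cdot2\varepsilon^2=5\varepsilon\), whence \(\|\widetilde F-G\|\le5\varepsilon\).
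\end{proof}

Although \(\mathcal C\) is parametrised by an arbitrary monotone function, it retains the integrality of finite tournaments at the endpoints.

\begin{corollary}\label{cor:integer}
Let \(F\in\mathcal C\) be different from the point mass at \(0\). Write
\[
\lambda_F(0+)=0.\underbrace{1\ldots1}_{d_0}0\underbrace{1\ldots1}_{d_1}0\underbrace{1\ldots1}_{d_2}0\ldots,\qquad r_s:=d_0+\dots+d_s,
\]
with \(0\le d_s<\infty\). As \(x\downarrow0\), \(F\) has an asymptotic power series with integer coefficients, given by
\begin{equation}\label{eq:expansion}
1-F(x)\sim\sum_{s\ge0}x^s(1-x)^{r_s+1}.
\end{equation}
\end{corollary}

\begin{proof}
We have \(\lambda_F(0+)<1\), so there is an expansion with infinitely many zeros. Fix \(s\). For small \(x\), the digits of \(\lambda_F(x)\) agree with those of \(\lambda_F(0+)\) up to the \(s\)th zero. The variable \(\xi_x\) falls in the dyadic interval defined by these digits with probability at most \(x^s\), and to the right of it with probability \(\sum_{i<s}x^i(1-x)^{r_i+1}\).
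\end{proof}

\begin{example}[Beta and Topp--Leone priors]
By the corollary and order reversal, \(\mathrm{Beta}(a,b)\) is a limit of monotone priors only if \(a\) and \(b\) are integers. In that case it is the law of an order statistic, hence a limit of knock-out priors. The limit cannot always be dispensed with: the self-reversed polynomial \(x^2(3-2x)\) of the median of three is not a product of two polynomial distribution functions vanishing at \(0\), so the root of a knock-out could be neither \(\max\) nor \(\min\). Likewise the Topp--Leone prior \((1-(1-x)^2)^\nu\) lies in \(\mathcal C\) exactly for integer \(\nu\), when it comes from the tournament of \(\nu\) pairs in \cite{Gnedin2026}.
\end{example}

\begin{example}[Concentrated priors]\label{ex:steep}
On \(J:=[\frac14,\frac34]\) we have \(L_\lambda'\le\sum_ii(\frac34)^{i-1}=16\). If \(F\) is supported by a subinterval of \(J\) and has density at least \(16\) there, then every \(F-L_\lambda\) is nondecreasing on the support, so \(F\in\mathcal C\). After rescaling, such laws approximate any law on \(\mathbb R\). Hence every law on \(\mathbb R\) is a limit of centred and scaled knock-out benchmarks, which is the knock-out version of the theorem of \cite{AhlbergSteif2017} quoted in the Introduction.
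\end{example}

\section{The number of players}\label{sec:rate}

The construction above spends about \(N^\alpha\) players at each of \(N\) locations. To show that this is unavoidable we bound the oscillation of the density of a knock-out. Let \(H(u)=-u\log u-(1-u)\log(1-u)\) and \(1/\alpha+1/\beta=1\). We use Boppana's inequality
\begin{equation}\label{eq:Boppana}
\bigl(vH(u)\bigr)^\beta+\bigl(uH(v)\bigr)^\beta\le H(uv)^\beta,\qquad u,v\in[0,1],
\end{equation}
established with computer assistance in \cite{Boppana1989}; see also \cite{DubinerZwick1997}. It enters this paper only through the next lemma.

\begin{lemma}\label{lem:variation}
The density \(f\) of a knock-out with at most \(k\) players, \(k\ge3\), satisfies
\[
\int_J\frac{|f'(x)|}{1+f(x)}\,{\rm d}x\le Ck^{1/(1+\alpha)}\log^4k .
\]
\end{lemma}

\begin{proof}
\emph{Notation.} All quantities are evaluated at \(x\in J\). Let \(F_v\) be the distribution function at node \(v\). For a node \(u\) other than the root put \(\gamma_u=1-F_u\) if its parent is a \(\max\) node, and \(\gamma_u=F_u\) otherwise. The \emph{rivals} of \(v\) are the siblings of \(v\) and of its ancestors. Define
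\[
w_v=\prod_{u\text{ rival of }v}(1-\gamma_u),\qquad\omega_v=w_vF_v(1-F_v),\qquad s_v=\frac{F_v'}{F_v(1-F_v)}.
\]
If \(v\) has children \(a,b\), put \(\kappa_v=w_vF_v\) at a \(\max\) node and \(\kappa_v=w_v(1-F_v)\) at a \(\min\) node. The product rule gives
\begin{equation}\label{eq:node}
\omega_a=\kappa_v\gamma_a,\quad\omega_b=\kappa_v\gamma_b,\quad\omega_v=\kappa_v(\gamma_a+\gamma_b-\gamma_a\gamma_b),\quad\omega_vs_v=\omega_as_a+\omega_bs_b .
\end{equation}
Thus \(\omega_a,\omega_b\le\omega_v\le\kappa_v\) and \(s_v\le s_a+s_b\). A leaf \(i\) has \(s_i\le6\) and \(\omega_is_i=w_i\). Writing \(i\prec v\) for the leaves of the subtree at \(v\), we obtain \(s_v\le6k\), \(\omega_vs_v=\sum_{i\prec v}w_i\), and \(f=\sum_iw_i\).

For a leaf \(i\) let
\[
\sigma_i:=\sum_{u\text{ rival of }i}\gamma_us_u .
\]
The rivals have disjoint subtrees, so \(\sigma_i\le6k\). Factor \(w_i=Y_iZ_i\), where \(Y_i\) collects the increasing factors \(F_u\) and \(Z_i\) the decreasing factors \(1-F_u\). Then \(\sigma_i=Y_i'/Y_i-Z_i'/Z_i\). With \(\theta:=1/\log k\) it follows that
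\begin{equation}\label{eq:budget}
|f'|\le\sum_iw_i\sigma_i,\qquad\int_J\sigma_iw_i^\theta\,{\rm d}x\le\int_J\bigl(Y_i^{\theta-1}Y_i'-Z_i^{\theta-1}Z_i'\bigr){\rm d}x\le2\log k .
\end{equation}
The second inequality limits the set of locations at which one player can have steep rivals.

\emph{Two inequalities for subtrees.} Put \(\Gamma=\gamma_a+\gamma_b-\gamma_a\gamma_b\). Since \(1-\gamma_a\) and \(1-\gamma_b\) are at least \(1-\Gamma\),
\[
(\gamma_as_a+\gamma_bs_b)^2-\Gamma(\gamma_as_a^2+\gamma_bs_b^2)=\gamma_a\gamma_b\bigl[2s_as_b-(1-\gamma_a)s_a^2-(1-\gamma_b)s_b^2\bigr]\le2\Gamma\gamma_a\gamma_bs_as_b .
\]
By \eqref{eq:node} this reads \(\omega_vs_v^2\le\omega_as_a^2+\omega_bs_b^2+(\omega_as_a)\gamma_bs_b+(\omega_bs_b)\gamma_as_a\). Summing over the subtree at \(v\),
\begin{equation}\label{eq:square}
s_v^2\le6s_v+\sum_{i\prec v}\frac{w_i}{\omega_v}\,\sigma_i .
\end{equation}
Next, \eqref{eq:Boppana} and the symmetry of \(H\) give \((w_aH(F_a))^\beta+(w_bH(F_b))^\beta\le(w_vH(F_v))^\beta\) at both kinds of nodes. We sum again, and use \(H(x)\ge c\) on \(J\) together with \(H(u)\le Cu(1-u)\log\frac1{u(1-u)}\), to get
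\begin{equation}\label{eq:spread}
\Bigl(\sum_{i\prec v}(w_i/\omega_v)^\beta\Bigr)^{1/\beta}\le C\log(1/\omega_v).
\end{equation}

\emph{The steepest node.} Let \(M=M(x):=\max_vs_v\omega_v^\theta\). By \eqref{eq:node}, a rival \(u\) of a leaf \(i\) has \(\omega_u\ge\omega_i\gamma_u\), so \(\gamma_us_u\le M\omega_i^{-\theta}\gamma_u^{1-\theta}\). Now \(\gamma^{1-\theta}\le e\gamma+e/k\), the sum of \(\gamma_u\) over the rivals is at most \(\log(1/w_i)\), and \(\omega_i\ge w_i/6\). Hence
\begin{equation}\label{eq:sigma}
\sigma_i\le CMw_i^{-\theta}\log(e/w_i).
\end{equation}
Suppose \(M\ge14\), and let \(v\) attain the maximum. Then \(s_v\ge14\), and \(\omega_v^\theta=M/s_v\ge1/k\), that is \(\log(1/\omega_v)\le\log^2k\). Let \(I=\{i\prec v:w_i\ge\omega_v/k^2\}\). The leaves outside \(I\) contribute at most \(6\) to the sum in \eqref{eq:square}. For \(i\in I\) we have \(\omega_v^\theta\le e^2w_i^\theta\), and \(\sigma_i\le Cs_v\log^2k\) by \eqref{eq:sigma}. Inequalities \eqref{eq:square}, \eqref{eq:spread} and H\"older's inequality yield
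\[
\tfrac12s_v^2\le\sum_{i\in I}\frac{w_i}{\omega_v}\sigma_i\le C\log^2k\,\Bigl((s_v\log^2k)^{\alpha-1}\sum_{i\in I}\sigma_i\Bigr)^{1/\alpha}.
\]
Raising this to the power \(\alpha\) gives
\[
M^{1+\alpha}\le\omega_v^\theta s_v^{1+\alpha}\le C(\log k)^{4\alpha-2}\sum_i\sigma_iw_i^\theta .
\]

\emph{Integration.} By the last bound and \eqref{eq:budget}, \(\int_JM^{1+\alpha}\le Ck(\log k)^{4\alpha-1}\). As \(\alpha<4\), Jensen's inequality gives \(\int_JM\le Ck^{1/(1+\alpha)}\log^3k\). Finally, in \(\sum_iw_i\sigma_i\) we use \eqref{eq:sigma} when \(w_i\ge k^{-2}\) and \(\sigma_i\le6k\) otherwise. This shows that \(|f'|\le CfM\log k+6\), and the lemma follows.
\end{proof}

Let \(\Delta_k^{\rm ko}:=\sup_{F\in\mathcal C}\min_G\|F-G\|\), where \(G\) runs over the knock-out priors with at most \(k\) players. Define \(\Delta_k^{\rm mon}\) in the same way with monotone priors.

\begin{theorem}[Rates of approximation]\label{thm:rate}
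For \(k\ge3\),
\[
c\,\frac{k^{-1/(1+\alpha)}}{\log^4k}\le\Delta_k^{\rm ko}\le Ck^{-1/(1+\alpha)}\log k,\qquad ck^{-1/2}\le\Delta_k^{\rm mon}\le Ck^{-1/2}.
\]
\end{theorem}

\begin{proof}
\emph{Knock-outs.} The upper bound follows from Theorem~\ref{thm:limit}. For the lower bound, take \(2N\) consecutive intervals of length \(\varepsilon=1/(80N)\) in \(J\), and let \(F\) have density alternately \(20\) and \(60\) on them. By Example~\ref{ex:steep}, \(F\in\mathcal C\). Suppose that a knock-out prior \(G\) satisfies \(\|F-G\|\le N\varepsilon^2\). On at least half of the \(N\) successive pairs of intervals the integral of \(|F-G|\) is at most \(2\varepsilon^2\). On an interval of length \(\varepsilon\), a function with slope at least \(10\) throughout, or at most \(-10\) throughout, has absolute integral at least \(\frac52\varepsilon^2\). Hence within each of these pairs \(G'\) takes a value below \(30\) and a value above \(50\). The variation of \(\log(1+G')\) on \(J\) is therefore at least \(cN\). For \(N=\lceil Ck^{1/(1+\alpha)}\log^4k\rceil\) with large \(C\), Lemma~\ref{lem:variation} shows that \(G\) needs more than \(k\) players. So \(\Delta_k^{\rm ko}\ge N\varepsilon^2=1/(6400N)\).

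\emph{Monotone priors.} For \(F\in\mathcal C\), let \(\lambda(\cdot)\) be its index rounded down to a multiple of \(2^{-k}\), with \(\lambda(0)=0\) and \(\lambda(1)=1\). Consider
\[
X'=\inf\{x\in[0,1]:\xi(S_x)<\lambda(x)\},\qquad X''=\inf\{x\in[0,1]:\xi(S_x)<\lambda(|S_x|/k)\}.
\]
The distribution function of \(X'\) equals \(L_{\lambda(x)}(x)\) almost everywhere, and by \eqref{eq:round} is within \(2/k\) of \(F\). The variable \(X''\) is the benchmark of the increasing family \(\{S:\xi(S)<\lambda(|S|/k)\}\). Since \(\xi(S_x)\) decreases in \(x\) and \(\lambda(\cdot)\) increases, \(|X'-X''|\le\sup_x\bigl||S_x|/k-x\bigr|\), and this Kolmogorov statistic has mean \(O(k^{-1/2})\). Conversely, a monotone prior has density
\[
\frac{\mathrm{Cov}\bigl(1\{S_x\in\mathcal A\},|S_x|\bigr)}{x(1-x)}\le C\sqrt k,\qquad x\in J,
\]
so its distance from the point mass at \(\frac12\), which lies in \(\mathcal C\), is at least \(ck^{-1/2}\).
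\end{proof}

\section{Priors of finite groups}\label{sec:exact}

We turn to the polynomials that are monotone priors exactly. The plan is to verify \eqref{eq:K} for one large \(n\). For \(j/n\) away from \(0\) and \(1\) this will follow from transversality by compactness. Near the endpoints compactness is of no help, because by Corollary~\ref{cor:integer} the polynomial is tangent there to a curve \(L_\lambda\) to infinite order, and we construct the families explicitly.

\subsection{Addition by the ballot theorem}

\begin{definition}
A polynomial \(G\in\mathbb Z[x]\) with \(G(0)=0\) is \emph{locally realisable} if there is \(\delta>0\) such that, for all large \(n\), some increasing family on \([n]\) has exactly \(G_{n,j}\) sets of size \(j\) for every \(j\le\delta n\).
\end{definition}

The polynomials \(0\) and \(x\) are locally realisable. We use the cyclic form of the ballot theorem \cite{Takacs1967}: if nonnegative integers \(\eta_1,\dots,\eta_n\) have sum \(m\le n\), then exactly \(n-m\) of the \(n\) cyclic shifts of this sequence satisfy \(\eta_1+\dots+\eta_t<t\) for all \(t\in[n]\).

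\begin{lemma}\label{lem:add}
If \(G\) and \(\widetilde G\) are locally realisable, then so are \(G\widetilde G\), \(1-(1-G)(1-\widetilde G)\) and \(G+\widetilde G\).
\end{lemma}

\begin{proof}
For the first two, place families for \(G\) and \(\widetilde G\) on the two halves of \([n]\), and require that both traces of a set, respectively at least one trace, belong to them. By \eqref{eq:coef} the counts on the low levels are as required.

For the sum, let \(\mathcal A,\widetilde{\mathcal A}\) be compressed families on \([n]\) for \(G,\widetilde G\). Let the integer \(K\ge1\) bound the sum of the absolute values of the coefficients of each polynomial, and take a common \(\delta\le1/(4K)\). Since \((x^l)_{n,j}=\binom{n-l}{j-l}\), both families have at most \(K\binom{n-1}{j-1}\) sets of size \(j\le\delta n\). The \(j\)-sets meeting \([2K]\) form an initial segment with at least
\[
2K\binom{n-2K}{j-1}\ge2K\Bigl(1-\frac{2Kj}n\Bigr)\binom{n-1}{j-1}\ge K\binom{n-1}{j-1}
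\]
members. So every set of size at most \(\delta n\) in either family meets \([2K]\).

With addition modulo \(n\), put \(\eta_i(S)=1\{S+i\in\mathcal A\}+1\{S+i\in\widetilde{\mathcal A}\}\), and define the increasing family
\[
\mathcal D:=\{S:\eta_1(S)+\dots+\eta_t(S)\ge t\text{ for some }t\in[n]\}.
\]
If \(|S|=j\le\delta n\), at most \(2Kj\) shifts of \(S\) meet \([2K]\), hence \(\sum_i\eta_i(S)\le4Kj\le n\). By the ballot theorem, \(S+h\in\mathcal D\) for exactly \(\sum_i\eta_i(S)\) values of \(h\in[n]\). Summing over all \(j\)-sets \(S\) and dividing by \(n\), we find that \(\mathcal D\) has \(G_{n,j}+\widetilde G_{n,j}\) sets of size \(j\).
\end{proof}

\begin{lemma}\label{lem:dominant}
Let \(G=\sum_{l=1}^dc_lx^l\in\mathbb Z[x]\). If for some integer \(b\ge2\)
\[
c_1\ge2b^3\qquad\text{and}\qquad|c_l|\le\tfrac12b^{2l+2}\quad(l\ge2),
\]
then \(G\) is locally realisable.
\end{lemma}

\begin{proof}
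By Lemma~\ref{lem:add}, all polynomials with nonnegative integer coefficients and no constant term are locally realisable, and so are
\[
x^{l-1}\bigl(1-(1-ax)^2\bigr)=2ax^l-a^2x^{l+1},\qquad a,l=1,2,\dots
\]
Subtract from \(G\) the latter polynomials with \(a=b^{l+2}\), \(1\le l<d\). In the difference the coefficient of \(x\) is at least \(c_1-2b^3\ge0\), and for \(2\le l\le d\) the coefficient of \(x^l\) is at least \(c_l+b^{2l+2}-2b^{l+2}\ge0\). Thus \(G\) is a sum of locally realisable polynomials.
\end{proof}

\subsection{The growth condition}

Every \(F\in\mathbb Z[x]\) with \(F(0)=0\) has a unique formal expansion
\begin{equation}\label{eq:formal}
1-F(x)=\sum_{s\ge0}x^s(1-x)^{r_s+1},\qquad r_s\in\mathbb Z,
\end{equation}
since comparing the coefficients of \(x^{s+1}\) expresses \(r_s\) through \(r_0,\dots,r_{s-1}\). This is a generating-function form of the binomial representations in the Kruskal--Katona theorem. We call the numbers \(d_s:=r_s-r_{s-1}\), with \(r_{-1}=0\), the \emph{runs} of \(F\). If \(F\in\mathcal C\), then by Corollary~\ref{cor:integer} they are the lengths of the runs of ones in \(\lambda_F(0+)\), and in particular nonnegative. For the median of three they are \(0,3,1,2,6,36,\dots\). The growth condition is
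\begin{equation}\label{eq:growth}
d_{s+1}\ge\binom{d_s+1}2\qquad\text{for all sufficiently large }s.
\end{equation}

\begin{lemma}\label{lem:necessary}
The runs of a monotone prior with \(k\) players satisfy the inequality in \eqref{eq:growth} for all \(s\ge k\).
\end{lemma}

\begin{proof}
The \(s\)th zero of \(\lambda_F(0+)\) is at position \(n=s+r_{s-1}\ge k\). Change it to \(1\) and delete the later digits. The resulting number \(\lambda\) has \(1-L_\lambda=\sum_{i<s}x^i(1-x)^{r_i+1}\). By \eqref{eq:coef} and \eqref{eq:formal},
\[
\sum_j(F-L_\lambda)_{n,j}z^j=-\sum_{i\ge s}z^i(1+z)^{n-i-r_i-1}
=-z^s+d_sz^{s+1}+\Bigl(d_{s+1}-\binom{d_s+1}2\Bigr)z^{s+2}+\cdots .
\]
If \(d_s>0\), apply Lemma~\ref{lem:sign}. If \(d_s=0\), the claim is \(d_{s+1}\ge0\).
\end{proof}

\begin{lemma}\label{lem:edge}
Let \(F\in\mathbb Z[x]\) be a distribution function on \([0,1]\) with \(F(0)=0\), satisfying \eqref{eq:transversal} and \eqref{eq:growth}. Then \(F\) is locally realisable.
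\end{lemma}

\begin{proof}
\emph{Doubly exponential growth.} By \eqref{eq:transversal}, no difference \(F-L_\lambda\) passes from positive to negative values. So \(F\in\mathcal C\) and \(0\le r_0\le r_1\le\cdots\). If \(d_s\le1\) for all large \(s\), the series \eqref{eq:formal} converges in a complex neighbourhood of \(0\), and \(F=L_{\lambda_F(0+)}\) on an interval, contrary to \eqref{eq:transversal}. So \(d_s\ge2\) for some \(s\) beyond which \eqref{eq:growth} applies. Then \(d_{s+1}\ge3\), and from there on \(d_s/2\) is at least squared at each step. Writing \(m_s=r_s+1\), we have
\[
\chi:=\limsup_{s\to\infty}2^{-s}\log m_s>0 .
\]

Define \(G_s\) by \(1-G_s=\sum_{i\ge0}x^i(1-x)^{m_{s+i}}\). Then \(G_0=F\), \(G_s(0)=0\), \(G_s'(0)=r_s\), and
\begin{equation}\label{eq:peel}
G_s=(1-x)\bigl(1-(1-x)^{r_s}\bigr)+xG_{s+1},
\end{equation}
so each \(G_s\) is an integer polynomial. From \(x^s(1-G_s)=1-F-\sum_{i<s}x^i(1-x)^{m_i}\) we see that for \(s\ge\deg F\) the coefficients \(c_l\) of \(G_s\) satisfy
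\begin{equation}\label{eq:cl}
|c_l|\le\sum_{h=1}^s\frac{m_{s-h}^{\,l+h}}{(l+h)!},\qquad l\ge1.
\end{equation}
Note that \((l+h)2^{-h}\le(l+1)/2\) for \(l,h\ge1\). Choose \(K\ge2\) with \(m_i\le K^{2^i}\) for \(i\le\deg F\). The case \(l=1\) of \eqref{eq:cl} gives by induction \(m_s\le1+(e-2)K^{2^s}\le K^{2^s}\) for all larger \(s\). Hence \(\chi<\infty\).

\emph{A locally realisable remainder.} For some \(K'\) depending on \(F\) we have \(m_i\le K'\exp(1.1\,\chi2^i)\) for all \(i\), and \eqref{eq:cl} gives
\[
|c_l|\le e^{K'}\exp\bigl(1.1\,\chi(l+1)2^{s-1}\bigr)\le\tfrac12b^{2l+2},\qquad b:=\bigl\lceil2e^{K'}\exp(1.1\,\chi2^{s-2})\bigr\rceil .
\]
Here \(b^3=O(\exp(0.825\,\chi2^s))\), whereas \(c_1=r_s\ge\exp(0.9\,\chi2^s)\) for infinitely many \(s\). By Lemma~\ref{lem:dominant}, some \(G_s\) is locally realisable.

\emph{Descent.} It remains to pass from \(G_{s+1}\) to \(G_s\). For large \(n\), a family \(\mathcal A\) on \([n-1]\) for \(G_{s+1}\) contains \(r_{s+1}\ge r_s\) singletons. Let \(E\) be the union of \(r_s\) of them. The family
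\[
\{S\subset[n-1]:S\cap E\ne\varnothing\}\ \cup\ \{S\cup\{n\}:S\in\mathcal A\}
\]
is increasing, and by \eqref{eq:peel} its low levels have the sizes prescribed by \(G_s\).
\end{proof}

\subsection{The characterisation}

\begin{theorem}[Exact realisation]\label{thm:exact}
Let \(F\) be a polynomial distribution function on \([0,1]\) with \(F(0)=0\). Then \(F\) is a monotone prior, for some finite number of players, if and only if it is the prior of a ladder or the following conditions hold:
\begin{enumerate}[label=(\roman*)]
\item \(F\) has integer coefficients;
\item \(F\) satisfies the transversality condition \eqref{eq:transversal};
\item the runs of \(F\) and the runs of \(F^*\) satisfy the growth condition \eqref{eq:growth}.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:cross} and Lemma~\ref{lem:necessary}. Conversely, assume (i)--(iii). We show that \eqref{eq:K} holds for all \(j\) once \(n\) is large.

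\emph{Endpoints.} Since \(L_\lambda^*=L_{1-\lambda}\), the polynomial \(F^*\) also satisfies (i) and (ii). By Lemma~\ref{lem:edge}, \(F\) and \(F^*\) are locally realisable, say with the same \(\delta\). The families for \(F\) give \eqref{eq:K} for \(j+1\le\delta n\). As \(F_{n,j}=\binom nj-F^*_{n,n-j}\), the order reversals of the families for \(F^*\) give \eqref{eq:K} for \(j\ge(1-\delta)n\).

\emph{Interior.} Suppose that \eqref{eq:K} fails along a sequence of pairs \((n,j)\) with \(n\to\infty\). By the first step we may assume that \(j/n\to x\in(0,1)\). Write \(\langle G\rangle_{n,j}=G_{n,j}/\binom nj\). Differentiating \eqref{eq:coef} gives
\begin{equation}\label{eq:diff}
\langle G'\rangle_{n-1,j}=n\bigl(\langle G\rangle_{n,j+1}-\langle G\rangle_{n,j}\bigr).
\end{equation}
For \(G(t)=t^a(1-t)^b\), the number \(\langle G\rangle_{n,j}\) is the probability that a uniform \(j\)-subset of \([n]\) contains \(a\) given points and avoids \(b\) others. It tends to \(G(x)\), and is at most
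\begin{equation}\label{eq:dominate}
\min\bigl((j/n)^a,(1-j/n)^b\bigr)\le q^{a+b}
\end{equation}
for large \(n\), with some \(q<1\) depending only on \(x\). In particular \(\langle F\rangle_{n,j}\to F(x)\in(0,1)\). So for large \(n\) there is \(\lambda_n\in(0,1)\), a multiple of \(2^{-n}\), with \((L_{\lambda_n})_{n,j}=F_{n,j}\). The shadow of the \(j\)th level of this ladder lies in its next level, so the failure of \eqref{eq:K} implies \((L_{\lambda_n})_{n,j+1}>F_{n,j+1}\). By \eqref{eq:diff},
\[
\langle L_{\lambda_n}\rangle_{n,j}=\langle F\rangle_{n,j},\qquad\langle L'_{\lambda_n}\rangle_{n-1,j}>\langle F'\rangle_{n-1,j}.
\]
Pass to a subsequence along which every binary digit of \(\lambda_n\) stabilises, and let \(\lambda\) have the limiting digits. By \eqref{eq:dominate}, dominated convergence applies to the series \eqref{eq:series} and to its derivative. In the limit \(L_\lambda(x)=F(x)\) and \(L_\lambda'(x)\ge F'(x)\), which contradicts (ii).
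\end{proof}

\begin{remark}
For a benchmark of arbitrary random rank, Bernstein's theorem on positive polynomials reduces realisability to the condition \(F'>0\) on \((0,1)\) (\cite{Gnedin2026}, Section~4), which is transversality to the horizontal lines. Theorem~\ref{thm:exact} is its counterpart for tournaments, with the curves of bold play in place of the horizontal lines. The proof gives no explicit bound on the number of players.
\end{remark}

\end{document}
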